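\documentclass[journal]{IEEEtran}
\usepackage{mathtools,amssymb,bm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\jj}{\mathrm{j}}
\newcommand{\PTV}{\mathrm{P}_{\mathrm{TV}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{The Separation Limit of Tensor Certificates and of Near-Linear Sampling in $d$-Dimensional Super-Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of point sources in $[0,1]^d$ from Fourier measurements in the integer cube $[-f_c,f_c]^d$ by Total Variation (TV) minimization. For $d=2$, Valiulahi \emph{et al.} obtained the max-norm separation $1.68/f_c$ by building a dual certificate from the tensor power of a well-chosen 1-D kernel. We determine how far this construction can be improved as $d$ grows. For $f_c\ge(\log d)^2$, the smallest separation that any kernel can certify is $(\frac{1}{2\pi}\log d+O(\log\log d))/f_c$. For $f_c\ge d$, their own kernel needs a separation of order $d^{1/3}/f_c$. The constant $1/(2\pi)$ also limits TV minimization itself when the measurements are partial. Above the threshold, a fixed signal with $r$ sources is recovered with high probability from $r\,\mathrm{poly}(d,\log f_c)$ suitably drawn samples. At $1-\varepsilon$ times its leading term, every non-adaptive sampling scheme needs $\frac r2\exp(d^{\varepsilon}/2)$ samples for some signal with $r=2^d$, even without noise. Whether a dimension-free separation suffices for complete measurements is not settled here.
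\end{abstract}

\section{Introduction}
Super-resolution is the task of locating point sources from the low end of their spectrum. The sources often have more than two coordinates. A radar target has an angle, a delay and a Doppler shift, and in the sketching of mixture models each source is a vector of many parameters \cite{poon}. It is therefore important to know how resolution depends on the dimension.

Suppose that $r$ sources lie in $[0,1]^d$, that their Fourier coefficients are available in $[-f_c,f_c]^d$, and that any two sources differ by at least $\tau/f_c$ in some coordinate. For parametric approaches, the dependence of $\tau$ on $d$ has been studied through Vandermonde matrices. Prony's method succeeds once $\tau$ is about $3+2\log d$ \cite{kmpo}. Bounded condition numbers have been proved for $\tau$ linear in $d$, and product grids show that this is needed for unweighted matrices \cite{kp,kns}.

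The convex approach of \cite{cfg} minimizes the Total Variation (TV) norm. Its success is proved by a dual certificate, which is a combination of shifts of a kernel and of its first derivatives. The fourth power of a Dirichlet kernel gives $\tau=2$ in 1-D, and $\tau=2.38$ in 2-D for real amplitudes. A product of three different Dirichlet kernels gives $1.26$ in 1-D \cite{fg}. Valiulahi, Daei, Haddadi and Parvaresh \cite{vdhp} tensorized this second kernel and reached $1.68$ in 2-D. In general dimension, the certificate of \cite[Prop.~4]{poon} uses $\tau=5\sqrt d\,r^{1/4}$. It is noted there that the usual way of removing $r$ makes $\tau$ exponential in $d$. The converse in \cite{dacosta} gives $\tau\ge1$ asymptotically and does not involve $d$.

The same certificates underlie compressed sensing off the grid, where a number of random samples nearly linear in $r$ is enough \cite{tang,chi,poon}. The concluding section of \cite{vdhp} proposes to carry the constant $1.68$ over to this regime. This raises two questions. How much more can be gained by changing the kernel? Is the resulting limit only a feature of the proof?

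Our main result is that the best kernel certifies
\[
\tau=\frac{\log d}{2\pi}+O(\log\log d)
\]
as $d\to\infty$ with $f_c\ge(\log d)^2$. The lower bound comes from an exact identity for the certificate on a grid with one point removed. For $f_c\ge d$, we also show that a fixed product of $n\ge2$ Dirichlet kernels needs $\tau$ of order $d^{1/n}$. Thus the kernel that improves on \cite{cfg} in the plane is worse than that of \cite{cfg} in high dimension. Finally, we show that $\frac1{2\pi}\log d$ is the leading term of the separation that TV minimization needs in order to work with $r\,\mathrm{poly}(d,\log f_c)$ non-adaptive noiseless samples, provided that $f_c\ge(\log d)^2$ and $\log f_c$ is at most polynomial in $d$. This converse makes no assumption on the certificate.

Our lower bounds concern large $d$. They do not conflict with the 2-D statements of \cite{vdhp}, and they do not show that TV minimization fails with complete measurements. We use Dolph's minimax sidelobe level \cite{dolph} and its continuous version \cite{maas}, Shannon's fractional packing bound \cite{shannon}, and the golfing scheme of \cite{gross}, which was taken off the grid in \cite{poon}. The use of product grids as hard examples follows \cite{kp,kmpo}.

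Section \ref{sec.form} sets up the problem. Section \ref{sec.tv} gives the limit of the tensor construction, and Section \ref{sec.part} treats partial measurements. Section \ref{sec.num} evaluates the bounds at $\tau=1.68$, and Section \ref{sec.con} concludes. The longer proofs are in the appendices.

\textbf{Notation}. Vectors are boldface, $\jj=\sqrt{-1}$, $\lambda_c=1/f_c$, and logarithms are natural. Throughout, $d\ge2$ and $f_c\ge1$ are integers. The number of nonzero entries of $\bm p$ is $|\bm p|_0$. The Chebyshev polynomial of degree $n$ is $\mathsf T_n$, and
\[
D_f(t)=\frac{\sin((2f+1)\pi t)}{(2f+1)\sin\pi t}.
\]
We write $\|\nabla^\ell F\|$ for the supremum of $|\partial_{\bm a_1}\cdots\partial_{\bm a_\ell}F|$ over Euclidean unit vectors $\bm a_1,\dots,\bm a_\ell\in\mathbb C^d$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change from line to line.

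\section{Problem Formulation}\label{sec.form}
Let $T$ be a set of $r$ points in $\mathbb T^d=(\RR/\mathbb Z)^d$, and let
\[
x=\sum_{\bm p\in T}x_{\bm p}\delta_{\bm p},\qquad x_{\bm p}\in\mathbb C\setminus\{0\}.
\]
With $J=\{-f_c,\dots,f_c\}^d$, we observe
\begin{equation}
y_{\bm k}=\sum_{\bm p\in T}x_{\bm p}e^{-\jj2\pi\langle\bm k,\bm p\rangle},\qquad \bm k\in\Omega\subset J.
\end{equation}
We abbreviate this as $\bm y=\mathcal F_\Omega x$. The measurements are \emph{complete} if $\Omega=J$. The signal is estimated by the following program over complex measures:
\[
\PTV:\quad\min_{\tilde x}\|\tilde x\|_{\mathrm{TV}}\quad\text{subject to}\quad\mathcal F_\Omega\tilde x=\bm y.
\]
We call $T$ \emph{$\tau$-separated} if any two of its points have wrap-around distance at least $\tau\lambda_c$ in some coordinate.

\section{Total Variation Minimization for $d$-D Sources}\label{sec.tv}
A dual certificate for a sign pattern $(v_{\bm p})$, $|v_{\bm p}|=1$, is a trigonometric polynomial $Q$ with frequencies in $\Omega$ such that
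\begin{equation}\label{eq.cert}
Q(\bm p)=v_{\bm p}\ \ (\bm p\in T),\qquad |Q(\bm t)|<1\ \ (\bm t\notin T).
\end{equation}
Suppose that one exists for $v_{\bm p}=\mathrm{sgn}(x_{\bm p})$. Every feasible $\tilde x$ then satisfies $\int\bar Q\,d\tilde x=\|x\|_{\mathrm{TV}}$, so $x$ is a minimizer and every minimizer is supported on $T$. If $\mathcal F_\Omega$ is also injective on measures supported on $T$, then $x$ is the only minimizer. Injectivity holds, in particular, when every sign pattern has a certificate.

A \emph{kernel} is a real even trigonometric polynomial $K$ of degree at most $f_c$ with $K(0)=1$. Its Fourier coefficients may have either sign. Put $K_d(\bm t)=\prod_{i=1}^dK(t_i)$. The construction of \cite{cfg,vdhp} looks for a certificate of the form
\begin{equation}\label{eq.form}
Q(\bm t)=\sum_{\bm p\in T}\alpha_{\bm p}K_d(\bm t-\bm p)+\bm\beta_{\bm p}^T\nabla K_d(\bm t-\bm p),
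\end{equation}
with $\alpha_{\bm p}\in\mathbb C$ and $\bm\beta_{\bm p}\in\mathbb C^d$.

\begin{defn}
A kernel \emph{certifies $\tau$ in dimension $d$} if, for every $\tau$-separated $T\subset\mathbb T^d$ and every sign pattern, some $Q$ of the form (\ref{eq.form}) satisfies (\ref{eq.cert}).
\end{defn}

\begin{thm}\label{thm.main}
There is an absolute constant $C_0$ such that the following statements hold with
\[
\tau_d=\frac{\log d}{2\pi}+2\log\log(3d)+C_0.
\]
\begin{enumerate}
\item[(a)] If $f_c\ge(\log d)^2$ and $0<\tau\le\frac{\log d}{2\pi}$, no kernel certifies $\tau$ in dimension $d$.
\item[(b)] If $f_c\ge\tau_d$, some kernel with nonnegative Fourier coefficients certifies $\tau_d$ in dimension $d$. Hence $\PTV$ recovers every $\tau_d$-separated signal from complete measurements.
\end{enumerate}
\end{thm}

The kernels used in \cite{cfg,vdhp} are far from this limit.

\begin{thm}\label{thm.dir}
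Fix $n\ge2$ and positive $\gamma_1,\dots,\gamma_n$ with sum at most one, and let $K=\prod_{l=1}^nD_{\lfloor\gamma_lf_c\rfloor}$. There are $c_1,c_2,d_0>0$, depending only on the $\gamma_l$, with the following property. For $d\ge d_0$ and $f_c\ge d$, the kernel $K$ certifies $c_2d^{1/n}$ in dimension $d$ and does not certify $c_1d^{1/n}$.
\end{thm}

The order is thus $d^{1/3}$ for the kernel of \cite{fg,vdhp}, and $d^{1/4}$ for the fourth power of a Dirichlet kernel. Theorem \ref{thm.dir} is proved in Appendix \ref{app.dir}.

\subsection{Obstruction to the dual certificate}
The coefficients in (\ref{eq.form}) are usually controlled by perturbation bounds. On the following support, one value of $Q$ can be computed exactly, and the derivative terms have no effect on it.

\begin{prop}\label{prop.id}
Let $K$ be a kernel with $|K(t)|<1$ for $t\in\mathbb T\setminus\{0\}$. Let $0<s\le\frac12$ and $T=\{0,s\}^d\setminus\{\bm0\}$. If $Q$ has the form (\ref{eq.form}) and $\nabla Q=\bm 0$ on $T$, then
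\[
Q(\bm0)=-\sum_{\bm p\in T}(-K(s))^{|\bm p|_0}\,Q(\bm p).
\]
Consequently, every kernel that certifies $\tau>0$ in dimension $d$ satisfies
\begin{equation}\label{eq.nec}
(1+|K(s)|)^d<2\qquad\text{for }\tau\lambda_c\le s\le\tfrac12.
\end{equation}
\end{prop}

The proof is in Appendix \ref{app.id}. Condition (\ref{eq.nec}) asks for low sidelobes. For $0<\tau<f_c/2$, every kernel has a sidelobe in this range of height at least
\[
\sigma(\tau)=1/\mathsf T_{2f_c}\big(\sec(\pi\tau\lambda_c)\big),
\]
by Lemma \ref{lem.cheb}.

\begin{IEEEproof}[Proof of Theorem \ref{thm.main}(a)]
The assumptions give $\pi\tau\le f_c$ and $21\tau^3\lambda_c^2\le21/(8\pi^3\log2)<0.123$. Hence (\ref{eq.sigma}) gives
\begin{equation}\label{eq.88}
\sigma(\tau)\ge0.88\,e^{-2\pi\tau}\ge0.88/d.
\end{equation}
Since $(1+0.88/d)^d\ge1.44^2>2$, every kernel violates (\ref{eq.nec}).
\end{IEEEproof}

\subsection{Construction of the dual certificate}
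For sufficiency we work in the variable $z=f_ct$ and write $\langle z\rangle=\min(|z|,1)$. The next definition bounds the kernel by the mass that a measure gives to a sliding window. Such a bound passes to $d$ dimensions without counting neighbors.

\begin{defn}\label{def.prof}
Let $A\ge1$. A real even function $\varphi\in C^3(\RR)$ with $\varphi(0)=1$ is a \emph{$(\tau,A,\epsilon)$-profile} if there is a positive measure $\mu$ with $\mu(\RR)\le1+\epsilon$ such that the functions
\begin{align*}
h(z)&=\mu\big([z-\tau/2,z+\tau/2)\big),\\
g(z)&=e^{-\langle z\rangle^2/A}\min(h(z),1)
\end{align*}
satisfy $h\ge1$ on $[-1,1]$ and, on all of $\RR$,
\[
|\varphi|\le g,\quad|\varphi'|\le A\langle z\rangle g,\quad|\varphi''|\le A^2g,\quad|\varphi'''|\le A^3g.
\]
A kernel $K$ \emph{has the profile} $\varphi$ if $K(t)$ is a positive multiple of $\sum_{l\in\mathbb Z}\varphi(f_c(t+l))$.
\end{defn}

\begin{prop}\label{prop.suff}
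There is an absolute constant $c_0>0$ with the following property. If $\tau\le f_c$, the kernel $K$ has a $(\tau,A,\epsilon)$-profile, and $d\epsilon A^{10}\le c_0$, then $K$ certifies $\tau$ in dimension $d$. The certificate can be chosen with $\nabla Q=\bm0$ on $T$ and
\begin{equation}\label{eq.margin}
|Q(\bm t)|\le1-\frac{\min(\rho^2,1)}{4A},
\end{equation}
where $\rho\lambda_c$ is the Euclidean distance from $\bm t$ to $T$.
\end{prop}

\begin{lem}\label{lem.prof}
Let $\tau$ exceed a suitable absolute constant, and put $a=\tau-2$ and $\omega=2\pi-2/a$. Then
\[
\varphi(z)=\frac{\cosh(\omega\sqrt{a^2-z^2})}{\cosh(\omega a)}\left(\frac{\sin(z/a)}{z/a}\right)^2
\]
is a $(\tau,C\tau,Ce^{-2\pi\tau})$-profile. For every $f_c\ge\tau$, it is the profile of a kernel with nonnegative Fourier coefficients.
\end{lem}

These two results are proved in Appendices \ref{app.suff} and \ref{app.prof}.

\begin{IEEEproof}[Proof of Theorem \ref{thm.main}(b)]
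Apply Lemma \ref{lem.prof} with $\tau=\tau_d$, and note that $\tau_d\le(C_0+3)\log(3d)$. Since $4\pi>10$,
\[
d\epsilon A^{10}\le\frac{Ce^{-2\pi C_0}\tau_d^{10}}{(\log3d)^{4\pi}}\le Ce^{-2\pi C_0}(C_0+3)^{10}.
\]
This is at most $c_0$ when $C_0$ is large, so Proposition \ref{prop.suff} applies.
\end{IEEEproof}

\section{Partial Measurements}\label{sec.part}
Theorem \ref{thm.main}(a) concerns one way of building certificates. With few measurements, the same limit applies to the convex program itself.

\begin{thm}\label{thm.samp}
\begin{enumerate}
\item[(a)] Let $0<\tau<f_c/2$. Let $\Omega\subset J$ be a deterministic or random set with $|\Omega|\le m$, whose law does not depend on the signal. There is a fixed $\tau$-separated signal, with $r=2^d$ sources and amplitudes $\pm1$, that is a minimizer of $\PTV$ with probability at most
\[
\frac mr\,(1-\sigma(\tau))^d.
\]
\item[(b)] Let $f_c\ge\tau_d$. There is a probability distribution on $J$, depending only on $d$ and $f_c$, with the following property. Fix a $\tau_d$-separated signal with $r$ sources, and let $0<\delta<1$. If $\Omega$ consists of
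\[
m\ge Cd^5\,r\log(2r)\log(2f_c/\delta)
\]
independent draws, then the signal is the unique minimizer of $\PTV$ with probability at least $1-\delta$.
\end{enumerate}
\end{thm}

Since $r\le f_c^d$, the bound in (b) is $r\,\mathrm{poly}(d,\log f_c)$. In contrast, let $0<\varepsilon<1$, $\tau\le(1-\varepsilon)\frac{\log d}{2\pi}$ and $f_c\ge(\log d)^2$. By (a) and (\ref{eq.88}), success with probability $\frac12$ requires
\[
m\ge\tfrac12\,r\exp(d^\varepsilon/2).
\]
Part (b) is proved in Appendix \ref{app.samp}. We have not optimized its power of $d$.

\begin{IEEEproof}[Proof of (a)]
Let $(s_i,\xi_i)$, $1\le i\le d$, be independent copies of the random pair in Lemma \ref{lem.cheb}, independent of $\Omega$. The signal
\begin{equation}\label{eq.x}
x=\bigotimes_{i=1}^d(\delta_0-\xi_i\delta_{s_i})
\end{equation}
is $\tau$-separated and has $\|x\|_{\mathrm{TV}}=r$. For every $\bm k\in J$,
\begin{equation}\label{eq.energy}
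\EE|y_{\bm k}|^2=\prod_{i=1}^d\EE\,[2-2\xi_i\cos2\pi k_is_i]=r(1-\sigma(\tau))^d.
\end{equation}
The measure $\tilde x$ with density $\sum_{\bm k\in\Omega}y_{\bm k}e^{\jj2\pi\langle\bm k,\bm t\rangle}$ is feasible. The Cauchy--Schwarz inequality and Parseval's identity give $\|\tilde x\|_{\mathrm{TV}}^2\le\sum_{\bm k\in\Omega}|y_{\bm k}|^2$. So $x$ can be a minimizer only if this sum is at least $r^2$. By (\ref{eq.energy}) and Markov's inequality, this has probability at most $m(1-\sigma(\tau))^d/r$. Some value of $x$ therefore satisfies the same bound with respect to $\Omega$ alone.
\end{IEEEproof}

A key step in \cite{vdhp} is the bound $\|\bm\alpha\|_\infty\le1.037$ on the interpolation coefficients. Below the threshold, no bound of this kind holds for any positive definite kernel, whether or not it is a tensor product.

\begin{cor}
Let $0<\tau<f_c/2$ and $W(\bm t)=\sum_{\bm k\in J}w_{\bm k}e^{\jj2\pi\langle\bm k,\bm t\rangle}$, with $w_{\bm k}\ge0$ and $W(\bm0)=1$. There are a $\tau$-separated set $T$ and signs $v_{\bm p}=\pm1$ with the following property. If $Q$ has the form (\ref{eq.form}) with $W$ in place of $K_d$, and $Q(\bm p)=v_{\bm p}$ and $\nabla Q(\bm p)=\bm0$ on $T$, then $\|\bm\alpha\|_\infty\ge(1-\sigma(\tau))^{-d}$.
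\end{cor}
\begin{IEEEproof}
By (\ref{eq.energy}), some signal (\ref{eq.x}) has $\sum w_{\bm k}|y_{\bm k}|^2\le r(1-\sigma(\tau))^d$. Take its support and signs. The Fourier coefficients of $Q$ are $w_{\bm k}\hat u_{\bm k}$, where
$\hat u_{\bm k}=\sum_{\bm p}(\alpha_{\bm p}+\jj2\pi\bm\beta_{\bm p}^T\bm k)e^{-\jj2\pi\langle\bm k,\bm p\rangle}$. Hence
\[
\sum_{\bm k}w_{\bm k}|\hat u_{\bm k}|^2=\sum_{\bm p}\big(\bar\alpha_{\bm p}Q(\bm p)-\bm\beta_{\bm p}^H\nabla Q(\bm p)\big)\le r\|\bm\alpha\|_\infty.
\]
Now apply the Cauchy--Schwarz inequality to $r=\sum_{\bm p}v_{\bm p}Q(\bm p)=\sum_{\bm k}w_{\bm k}\hat u_{\bm k}\bar y_{\bm k}$.
\end{IEEEproof}

\section{Numerical Values}\label{sec.num}
We now evaluate the bounds at the separation $\tau=1.68$ of \cite{vdhp}.

For $f_c=2000$, the kernel used there is $K=D_{494}D_{678}D_{828}$. Direct evaluation gives $K(1.68\lambda_c)>0.00497$, and $1.00497^{140}>2$. By (\ref{eq.nec}), this kernel does not certify $1.68$ in any dimension $d\ge140$.

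For every $f_c\ge2000$, (\ref{eq.sigma}) gives $\sigma(1.68)>5\times10^{-5}$. Hence no kernel certifies $1.68$ when $d\ge14000$. Moreover, for $r=2^d$, every non-adaptive scheme needs $m\ge\frac12r^{1.00007}$ samples to recover each such signal with probability $\frac12$.

The loss is larger for uniform sampling, which is the model of \cite{tang,chi}. Let $f_c\ge12$ and $s=3.5/(2f_c+1)$. Then $s\ge1.68\lambda_c$ and $D_{f_c}(s)\le-1/(3.5\pi)<-0.09$. For the positive signal $(\delta_0+\delta_s)^{\otimes d}$ and a uniform $\bm k\in J$, we get $\EE|y_{\bm k}|^2\le0.91^dr$. The proof of Theorem \ref{thm.samp}(a) then shows that success with probability $\frac12$ requires $m\ge\frac12r^{1.13}$.

All these examples are recovered from complete measurements when $f_c\ge10^3$. Indeed, for $1.26\lambda_c\le s\le\frac12$, the 1-D certificate of \cite{fg} provides real polynomials $q_\pm$ of degree at most $f_c$ with $q_\pm(0)=1$, $q_\pm(s)=\pm1$ and $|q_\pm|<1$ elsewhere. Put $L_0=(q_++q_-)/2$ and $L_s=(q_+-q_-)/2$, so that $|L_0|+|L_s|=\max|q_\pm|$. With such a pair in each coordinate, $\sum_{\bm p}v_{\bm p}\prod_iL_{p_i}(t_i)$ is a certificate on any subset of $\prod_i\{0,s_i\}$.

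\section{Conclusion And Future Directions}\label{sec.con}
For $f_c\ge(\log d)^2$, a better kernel can lower the separation of the tensor construction to $(1+o(1))\log d/(2\pi f_c)$, and no further. When $\log f_c$ is also at most polynomial in $d$, the same value is the threshold for TV minimization from a near-linear number of non-adaptive samples.

Two questions remain. The first is the exact size of the second-order term. The second is whether complete measurements allow a separation independent of $d$. By Theorem \ref{thm.main}, a positive answer would need certificates that are not of the form (\ref{eq.form}) with a fixed kernel.

\appendices
\section{Useful Lemmas}
We use Bernstein's derivative inequality in the following form. If $F$ is bounded on $\RR^d$ and has frequencies in $[-1,1]^d$, then for real $\bm a$,
\begin{equation}\label{eq.bern}
\|\partial_{\bm a}F\|_\infty\le2\pi\|\bm a\|_1\|F\|_\infty.
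\end{equation}
The first lemma is the dual form of Dolph's theorem \cite{dolph}.

\begin{lem}\label{lem.cheb}
Let $0<\tau<f_c/2$. There is a random pair $(s,\xi)$ with finitely many values in $[\tau\lambda_c,\frac12]\times\{\pm1\}$ such that
\[
\EE[\xi F(s)]=\sigma(\tau)F(0)
\]
for every even trigonometric polynomial $F$ of degree at most $f_c$. In particular, every kernel has $|K(s)|\ge\sigma(\tau)$ for some $s\in[\tau\lambda_c,\frac12]$. If $\pi\tau\le f_c$, then
\begin{equation}\label{eq.sigma}
\sigma(\tau)\ge1/\cosh(2\pi\tau+21\tau^3\lambda_c^2).
\end{equation}
\end{lem}
\begin{IEEEproof}
Put $\theta=\pi\tau\lambda_c$. Define $\tau\lambda_c=s_0<\dots<s_{f_c}=\frac12$ by $\cos\pi s_l=\cos\theta\cos\frac{l\pi}{2f_c}$. Each $F$ is a polynomial of degree at most $f_c$ in $\cos^2\pi t$. Lagrange interpolation in this variable gives $F(0)=\sum_la_lF(s_l)$. The nodes decrease and lie below $1$, so $a_l$ has the sign $(-1)^l$.

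For $F(t)=\mathsf T_{2f_c}(\cos\pi t/\cos\theta)$ we have $F(s_l)=(-1)^l$. Hence $\sum|a_l|=1/\sigma(\tau)$. Let $(s,\xi)=(s_l,(-1)^l)$ with probability $\sigma(\tau)|a_l|$.

Finally, $1/\sigma(\tau)=\cosh(2f_c\int_0^\theta\sec u\,du)$. Since $\sec u\le1+u^2$ on $[0,1]$ and $2\pi^3/3<21$, we obtain (\ref{eq.sigma}).
\end{IEEEproof}

The second lemma replaces the splitting of the plane into strips and quadrants in \cite{vdhp}. Its first step is the packing argument of \cite{shannon}.

\begin{lem}\label{lem.sum}
Let $\varphi$ be a $(\tau,A,\epsilon)$-profile with $d\epsilon\le1$. Put $\eta=2d\epsilon$ and $\Phi(\bm z)=\prod_i\varphi(z_i)$. Let the points of $S\subset\RR^d$ have mutual max-norm distances at least $\tau$. For $0\le\ell\le3$ and all $\bm z$,
\begin{equation}\label{eq.s1}
\sum_{\bm p\in S}\|\nabla^\ell\Phi(\bm z-\bm p)\|\le CA^{3\ell/2}.
\end{equation}
If $\bm q\in S$ and $\|\bm z-\bm q\|_2\le1$, then
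\begin{equation}\label{eq.s2}
\sum_{\bm p\ne\bm q}\|\nabla^\ell\Phi(\bm z-\bm p)\|\le CA^{3\ell/2}\eta.
\end{equation}
If $\|\bm z-\bm p\|_2\ge1$ for all $\bm p\in S$, then
\begin{equation}\label{eq.s3}
\sum_{\bm p\in S}|\Phi(\bm z-\bm p)|\le(1+\eta)e^{-1/A}.
\end{equation}
The series in (\ref{eq.s1}) converge locally uniformly.
\end{lem}
\begin{IEEEproof}
Let $H(\bm z)=\prod_ih(z_i)$. Then $H(\bm z-\bm p)$ is the $\mu^{\otimes d}$-measure of the cube $\bm z-\bm p+[-\tau/2,\tau/2)^d$. These cubes are disjoint, so
\begin{equation}\label{eq.pack}
\sum_{\bm p\in S}H(\bm z-\bm p)\le(1+\epsilon)^d\le1+\eta.
\end{equation}
If $\|\bm z-\bm q\|_2\le1$, then $H(\bm z-\bm q)\ge1$, and the other terms sum to at most $\eta$.

Put $N(\bm z)=(\sum_i\langle z_i\rangle^2)^{1/2}$. Then $|\Phi|\le\prod_ig(z_i)\le e^{-N^2/A}H$. Since $\|\bm z\|_2\ge1$ implies $N(\bm z)\ge1$, this proves (\ref{eq.s3}).

Next, expand $\partial_{\bm a_1}\cdots\partial_{\bm a_\ell}\Phi$ for unit vectors $\bm a_b$. Group the terms by the partition of $\{1,\dots,\ell\}$ that records which derivatives act on the same coordinate. There are at most five partitions. After $\prod_ig(z_i)$ is factored out, a singleton block $\{b\}$ contributes at most $A\sum_i|a_{b,i}|\langle z_i\rangle\le AN$. A larger block $B$ contributes at most $A^{|B|}\sum_i\prod_{b\in B}|a_{b,i}|\le A^{|B|}$. Therefore
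\[
\|\nabla^\ell\Phi\|\le5A^\ell(1+N)^\ell e^{-N^2/A}H\le CA^{3\ell/2}H,
\]
which gives (\ref{eq.s1}) and (\ref{eq.s2}).

The cubes in (\ref{eq.pack}) still have bounded overlap when enlarged by a fixed amount. This gives local uniform convergence.
\end{IEEEproof}

\section{Proof of Proposition \ref{prop.id}}\label{app.id}
Write $\kappa=K(s)$, $\kappa'=K'(s)$ and $K_s=K(\cdot-s)$. On functions of one variable, define
\[
UF=F(0)-\kappa F(s),\qquad VF=F'(s).
\]
Since $K$ is even and $K(0)=1$,
\begin{align*}
UK_s&=0,&UK&=1-\kappa^2,&UK_s'&=-\kappa',\\
VK_s&=0,&VK&=\kappa',&VK_s'&=K''(0).
\end{align*}
For a real number $\nu$, consider the functional
\[
\Lambda=U^{\otimes d}+\nu\sum_{i=1}^dU^{\otimes(i-1)}\otimes V\otimes U^{\otimes(d-i)}.
\]
It annihilates every product of univariate functions that has $K_s$ as a factor.

Each $\bm p\in T$ has a coordinate equal to $s$. Hence $K_d(\cdot-\bm p)$ has such a factor. So does $\partial_iK_d(\cdot-\bm p)$, unless the $i$th coordinate is the only nonzero coordinate of $\bm p$. On each of these $d$ exceptional functions, $\Lambda$ takes the same value
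\begin{align*}
&-\kappa'(1-\kappa^2)^{d-1}\\
&\quad+\nu(1-\kappa^2)^{d-2}\big[K''(0)(1-\kappa^2)-(d-1)\kappa'^2\big].
\end{align*}
If $\kappa'=0$, this vanishes for $\nu=0$. Otherwise the bracket is negative, because $|\kappa|<1$ and $K''(0)\le0$, and again some $\nu$ makes the value zero. With this $\nu$, we have $\Lambda Q=0$ for every $Q$ of the form (\ref{eq.form}).

The term of $\Lambda Q$ with $V$ in position $i$ involves only $\partial_iQ$ at grid points with $p_i=s$. These points lie in $T$, so the term vanishes. What remains is $U^{\otimes d}Q=0$, which is the stated identity.

Now suppose that $K$ certifies $\tau$. For the support $\{\bm0\}$ and the sign $1$, the certificate has $\alpha_{\bm 0}=1$, and its even part is $K_d$. Hence $|K|<1$ away from $0$.

For $\tau\lambda_c\le s\le\frac12$, the set $T=\{0,s\}^d\setminus\{\bm0\}$ is $\tau$-separated. We may assume $\kappa\ne0$. Take a certificate for the signs $v_{\bm p}=(-\mathrm{sgn}\,\kappa)^{|\bm p|_0}$, and let $Q$ be its real part. Then $Q$ is again a certificate of the form (\ref{eq.form}). It has an extremum at each point of $T$, so $\nabla Q=\bm0$ there. The identity gives
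\[
Q(\bm0)=1-(1+|\kappa|)^d,
\]
and $|Q(\bm0)|<1$ proves (\ref{eq.nec}).\hfill$\blacksquare$

\section{Proof of Proposition \ref{prop.suff}}\label{app.suff}
We use the variable $\bm z=f_c\bm t$ throughout. Since $f_c\ge\tau$, Lemma \ref{lem.sum} applies to $S=f_c(T+\mathbb Z^d)$, with $\eta\le2c_0A^{-10}$.

Consider families $\bm u=(\alpha_{\bm p},\bm\beta_{\bm p})_{\bm p\in S}$ that are $f_c\mathbb Z^d$-periodic. They form a space of dimension $r(d+1)$, on which we use the norm
\[
\|\bm u\|=\max_{\bm p}\max(|\alpha_{\bm p}|,\|\bm\beta_{\bm p}\|_2).
\]
The function
\[
Q_{\bm u}(\bm z)=\sum_{\bm p\in S}\alpha_{\bm p}\Phi(\bm z-\bm p)+\bm\beta_{\bm p}^T\nabla\Phi(\bm z-\bm p)
\]
has the form (\ref{eq.form}) after its coefficients are rescaled. By (\ref{eq.s1}), at every point,
\begin{equation}\label{eq.Qu}
|Q_{\bm u}|\le CA^{3/2}\|\bm u\|,\qquad\|\nabla^2Q_{\bm u}\|\le CA^{9/2}\|\bm u\|.
\end{equation}

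\emph{Interpolation coefficients.} Let $\mathcal IF=(F(\bm p),\nabla F(\bm p))_{\bm p}$ and $\bm M\bm u=\mathcal IQ_{\bm u}$. We have $\nabla\Phi(\bm0)=\bm0$ and $\nabla^2\Phi(\bm0)=\varphi''(0)\bm I$. Hence $\bm M=\bm M_0+\bm E$, where
\[
\bm M_0(\bm\alpha,\bm\beta)=(\bm\alpha,\varphi''(0)\bm\beta),\qquad\|\bm E\|\le CA^3\eta
\]
by (\ref{eq.s2}). Since $\varphi(z)\le e^{-z^2/A}$ near zero, $\varphi''(0)\le-2/A$, and so $\|\bm M_0^{-1}\|\le A$. For small $c_0$, the Neumann series gives
\begin{equation}\label{eq.Minv}
\|\bm M^{-1}\|\le2A.
\end{equation}
Put $\bm b_0=(\bm v,\bm0)$, $\bm u=\bm M^{-1}\bm b_0$ and $Q=Q_{\bm u}$. Then $Q$ interpolates the signs with zero gradient. Since $\bm M_0\bm b_0=\bm b_0$,
\begin{equation}\label{eq.close}
\|\bm u-\bm b_0\|=\|\bm M^{-1}\bm E\bm b_0\|\le CA^4\eta.
\end{equation}

\emph{Near the support.} Let $\rho=\|\bm z-\bm q\|_2\le1$ with $\bm q\in S$. The function
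\[
R=Q-v_{\bm q}\Phi(\cdot-\bm q)=Q_{\bm u-\bm b_0}+\sum_{\bm p\ne\bm q}v_{\bm p}\Phi(\cdot-\bm p)
\]
vanishes at $\bm q$ together with its gradient. On the unit ball around $\bm q$, (\ref{eq.s2}), (\ref{eq.Qu}) and (\ref{eq.close}) give $\|\nabla^2R\|\le CA^{17/2}\eta$. This is at most $1/(2A)$ for small $c_0$. By Taylor's formula,
\[
|Q(\bm z)|\le e^{-\rho^2/A}+\frac{\rho^2}{4A}\le1-\frac{\rho^2}{4A}.
\]

\emph{Away from the support.} Let $\rho\ge1$. By (\ref{eq.s3}), (\ref{eq.Qu}) and (\ref{eq.close}), for small $c_0$,
\[
|Q(\bm z)|\le(1+\eta)e^{-1/A}+CA^{11/2}\eta\le1-\frac1{4A}.
\]
This proves (\ref{eq.margin}).\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem.prof}}\label{app.prof}
Let $\psi(z)=\cosh(\omega\sqrt{a^2-z^2})/\cosh(\omega a)$, which is the entire function of van der Maas \cite{maas}. It decreases on $[0,a]$ from $1$ to
\[
\psi(a)=1/\cosh(2\pi a-2)\le Ce^{-2\pi\tau},
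\]
and $|\psi|\le\psi(a)$ beyond $a$. Thus $|\varphi|\le B$, where
\[
B(z)=\psi(\min(|z|,a))\,\min(1,a^2/z^2).
\]
By concavity, $\omega\tanh(\omega u)\ge(u/a)\,\omega\tanh(\omega a)\ge2u/a$ on $[0,a]$. Integrating from $\sqrt{a^2-z^2}$ to $a$ gives
\begin{equation}\label{eq.gauss}
\psi(z)\le e^{-z^2/a},\qquad|z|\le a.
\end{equation}

\emph{The measure.} Let $Y$ be a symmetric random variable with $|Y|\le\tau/2-2$ and
\[
\PP(Y>u)=2\psi(u+\tau/2),\qquad0\le u<\tau/2-2.
\]
It exists for large $\tau$, and (\ref{eq.gauss}) then gives $\PP(Y=0)=1-4\psi(\tau/2)\ge e^{-1/(2a)}$. Let $\mu$ be the law of $Y$ plus the measure with density $8\psi(a)a^{-1}\min(1,a^2/u^2)$. Its mass is $1+32\psi(a)$. Moreover,
\[
h(z)\ge\begin{cases}1,&|z|\le1,\\ e^{-1/(2a)},&|z|<\tau/2,\\ 2B(z),&|z|\ge\tau/2.\end{cases}
\]
In the first case the window contains the whole range of $Y$, and in the second it contains $0$. For $\tau/2\le|z|<a$, its mass is at least $\PP(Y>|z|-\tau/2)=2\psi(z)$. For $|z|\ge a$, the window has length $\tau\ge a$ and lies in $|u|\le2|z|$, so the density contributes at least $2\psi(a)a^2/z^2$.

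By (\ref{eq.gauss}) we also have $B(z)\le e^{-\langle z\rangle^2/a}$. Together these bounds give $B\le g$ whenever $A\ge2a$.

\emph{The derivatives.} Let $z$ be real, $|z_1+\jj z_2-z|\le1/a$ with $z_1,z_2$ real, and $\zeta=a^2-(z_1+\jj z_2)^2$. Put $X=a^2-z_1^2-z_2^2$. Then $|\zeta|^2=X^2+4a^2z_2^2$ and $\mathrm{Re}\,\zeta=X+2z_2^2$. Hence
\begin{align*}
(\mathrm{Re}\sqrt\zeta)^2=\frac{|\zeta|+\mathrm{Re}\,\zeta}2&\le X_++a|z_2|+z_2^2\\
&\le(a^2-z^2)_++4,
\end{align*}
where we used that $(a^2-z^2)_+$ is $2a$-Lipschitz. Since $|\cosh w|\le\cosh\mathrm{Re}\,w$, it follows that
\[
|\psi(z_1+\jj z_2)|\le e^{2\omega}\psi(\min(|z|,a)).
\]
On the same disc, the second factor of $\varphi$ has modulus at most $C\min(1,a^2/z^2)$. Cauchy's estimates now give $|\varphi^{(\ell)}|\le Ca^\ell B$ for $\ell\le3$.

For $|z|\le1$ we also have $g\ge e^{-1}$ and $|\varphi'(z)|\le4\pi^2|z|$. The latter follows from $\varphi'(0)=0$, from (\ref{eq.bern}), and from the next paragraph. Thus Definition \ref{def.prof} holds with $A=C\tau$.

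\emph{The spectrum.} Derivatives and products of Chebyshev polynomials have nonnegative Chebyshev coefficients. By Taylor's formula, so does $u\mapsto\mathsf T_{2n}(u+\theta u)$ for $\theta\ge0$. Hence
\[
\mathsf T_{2n}\!\left(\frac{\cos(\omega z/2n)}{\cos(\omega a/2n)}\right)
\]
is, for large $n$, a nonnegative combination of cosines with angular frequencies at most $\omega$. It tends to $\cosh(\omega a)\psi(z)$ as $n\to\infty$. So $\psi$ is the Fourier transform of a positive measure with angular frequencies in $[-\omega,\omega]$.

The second factor of $\varphi$ has a triangular spectrum on the angular frequencies $[-2/a,2/a]$. Since $\omega+2/a=2\pi$, the Fourier transform of $\varphi$ is continuous, nonnegative and supported on the frequencies $[-1,1]$. The periodization of $\varphi$ is therefore an even trigonometric polynomial of degree at most $f_c$ with nonnegative coefficients. Its value at zero is at least $1-\sum_{l\ne0}h(f_cl)\ge1-32\psi(a)>0$, so it can be normalized to a kernel.\hfill$\blacksquare$

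\section{Proof of Theorem \ref{thm.dir}}\label{app.dir}
Here constants may depend on the $\gamma_l$, and $f_c\ge d$ is large. Put $f_l=\lfloor\gamma_lf_c\rfloor$.

\emph{Necessity.} Let $\tau=c_1d^{1/n}$. In the variable $z$, the zeros of the numerator of $D_{f_l}(z/f_c)$ have spacing $f_c/(2f_l+1)\in[\frac13,C]$. The points of $[\tau,\tau+1]$ within $1/(20n)$ of a zero of some numerator have total length at most $n\cdot4\cdot\frac1{10n}<1$.

At any other point $z$ of this interval, each numerator has modulus at least $c$, and each denominator has modulus at most $3\pi z$. Thus $|K(z/f_c)|\ge c(\tau+1)^{-n}$. For small $c_1$ and large $d$, this is at least $1/d$, and $z\le f_c/2$. Since $(1+1/d)^d\ge2$, condition (\ref{eq.nec}) fails.

\emph{Sufficiency.} For $|z|\le3f_c/4$, the function $D_{f_l}(z/f_c)$ and its first three derivatives are bounded by $C/(1+|z|)$. This follows from (\ref{eq.bern}) when $|z|\le1$, and from the quotient formula otherwise.

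On bounded intervals, this function converges in $C^2$ to $\sin(2\pi\gamma_lz)/(2\pi\gamma_lz)$ as $f_c\to\infty$. The limit has negative second derivative at zero and modulus below one elsewhere. Together with the decay bound, this gives $|D_{f_l}(z/f_c)|\le e^{-c\langle z\rangle^2}$ for $|z|\le3f_c/4$.

Fix a smooth even $\chi\ge0$, supported in $[-\frac34,\frac34]$, with $\sum_l\chi(t+l)=1$. Let $\varphi(z)=\chi(z/f_c)K(z/f_c)$, whose periodization is $K$. Then
\[
|\varphi|\le e^{-c\langle z\rangle^2},\quad|\varphi'|\le C|z|,\quad|\varphi^{(\ell)}|\le C(1+|z|)^{-n}
\]
for $0\le\ell\le3$.

For $\tau>2$, let $\mu$ be $\delta_0$ plus the measure with density $C'\tau^{-1}(\tau+|u|)^{-n}$. Then $h\ge1$ for $|z|<\tau/2$, and $h\ge C'(4|z|)^{-n}$ otherwise. For large $C'$, this makes $\varphi$ a $(\tau,C,C\tau^{-n})$-profile. Proposition \ref{prop.suff} applies with $\tau=c_2d^{1/n}$ and $c_2$ large. This $\tau$ is at most $f_c$ for large $d$.\hfill$\blacksquare$

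\section{Proof of Theorem \ref{thm.samp}(b)}\label{app.samp}
Take the kernel of Theorem \ref{thm.main}(b), for which $A\le C\log(2d)$. We draw frequencies from the Fourier coefficients $(w_{\bm k})$ of $K_d$, which form a probability distribution on $J$. We keep the notation of Appendix \ref{app.suff}, with $v_{\bm p}=\mathrm{sgn}(x_{\bm p})$. Following \cite{gross,poon}, we approximate $Q$ in successive rounds and then correct the last residual exactly.

Let $e_{\bm k}(\bm z)=e^{\jj2\pi\langle\bm k,\bm z\rangle/f_c}$ and $\bm a_{\bm k}=\mathcal Ie_{\bm k}\in\mathbb C^{r(d+1)}$. Put $\bm\Gamma=\sum w_{\bm k}\bm a_{\bm k}\bm a_{\bm k}^H$. For $\bm u=(\bm\alpha,\bm\beta)$, write $\check{\bm u}=(\bm\alpha,-\bm\beta)$. The periodization of $\Phi$ is $Z\sum w_{\bm k}e_{\bm k}$, where $0<Z\le2$ by (\ref{eq.pack}). Therefore
\[
Q_{\bm u}=Z\sum_{\bm k}w_{\bm k}(\bm a_{\bm k}^H\check{\bm u})e_{\bm k},\qquad\bm M\bm u=Z\bm\Gamma\check{\bm u}.
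\]
By (\ref{eq.Minv}), the spectral radius of $\bm\Gamma^{-1}$ is at most $4A$. So the smallest eigenvalue of $\bm\Gamma$ is at least $1/(4A)$.

For a small absolute constant $c_3$, set
\[
\theta=c_3A^{-4}d^{-3/2},\quad\nu=2\pi\sqrt d\,\theta\le\tfrac12,\quad L=1+\lceil\log_2r\rceil.
\]
We use $L+1$ independent batches of $m_0$ draws each.

\emph{One round.} Fix data $\bm b$ and let $\bm u=\bm M^{-1}\bm b$. Let $P$ be the average of $Z(\bm a_{\bm k}^H\check{\bm u})e_{\bm k}$ over one batch, so that $\EE P=Q_{\bm u}$. At each point, every term has modulus at most $CAr\sqrt d\,\|\bm b\|$, and second moment
\[
Z^2\check{\bm u}^H\bm\Gamma\check{\bm u}=Z\check{\bm u}^H\bm b\le8Ar\|\bm b\|^2.
\]
We use Bernstein's tail inequality: the mean of $m_0$ independent centered real variables, bounded by $\beta$ and of variance at most $V$, exceeds $t$ in modulus with probability at most $2\exp(-m_0t^2/(2V+2\beta t/3))$. Apply it to the real and imaginary parts, and recall that $\sqrt d\,\theta\le1$. At a fixed point,
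\[
\PP\big(|P-Q_{\bm u}|>\tfrac\theta2\|\bm b\|\big)\le4\exp\Big(-\frac{cm_0\theta^2}{Ar}\Big).
\]
One period contains a grid with spacing at most $1/(4\pi d)$ and at most $(14df_c)^d$ points. By (\ref{eq.bern}), the supremum of $|P-Q_{\bm u}|$ is at most twice its maximum on this grid. Hence
\begin{equation}\label{eq.round}
\|P-Q_{\bm u}\|_\infty\le\theta\|\bm b\|,\qquad\|\bm b-\mathcal IP\|\le\nu\|\bm b\|,
\end{equation}
except with probability $4(14df_c)^d\exp(-cm_0\theta^2/(Ar))$. The second bound follows from the first by (\ref{eq.bern}).

\emph{The last batch.} Let $\hat{\bm\Gamma}$ be the average of $\bm a_{\bm k}\bm a_{\bm k}^H$ over the last batch. We use the matrix Chernoff bound \cite[Thm.~1.1]{tropp}: if independent positive semidefinite $n\times n$ matrices have norm at most $R$, and the sum of their means is at least $\lambda\bm I$, then their sum is at least $\frac\lambda2\bm I$ except with probability $ne^{-\lambda/(8R)}$. Since $\|\bm a_{\bm k}\|_2^2\le41rd$, we get
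\begin{equation}\label{eq.last}
\hat{\bm\Gamma}\succeq\bm I/(8A),
\end{equation}
except with probability $r(d+1)\exp(-cm_0/(Ard))$.

On this event, for any data $\bm b$, let $P_*$ be the average of $(\bm a_{\bm k}^H\hat{\bm\Gamma}^{-1}\bm b)e_{\bm k}$ over the batch. Then $\mathcal IP_*=\bm b$, and
\begin{equation}\label{eq.fix}
\|P_*\|_\infty\le(\bm b^H\hat{\bm\Gamma}^{-1}\bm b)^{1/2}\le4\sqrt{Ar}\,\|\bm b\|.
\end{equation}
Since arbitrary values can be interpolated, $\mathcal F_\Omega$ is injective on measures supported on $T$.

\emph{The certificate.} Start from $\bm b_0=(\bm v,\bm0)$. For $l=1,\dots,L$, build $P_l$ from batch $l$ and the data $\bm b_{l-1}$, and put $\bm b_l=\bm b_{l-1}-\mathcal IP_l$. Batch $l$ is independent of $\bm b_{l-1}$, so the bound for one round applies conditionally. Finally, build $P_*$ from $\bm b_L$.

Suppose that (\ref{eq.round}) holds in every round and that (\ref{eq.last}) holds. Then $\|\bm b_l\|\le\nu^l$, and $\tilde Q=P_1+\dots+P_L+P_*$ has frequencies in $\Omega$ and satisfies $\mathcal I\tilde Q=\bm b_0=\mathcal IQ$. By (\ref{eq.Qu}), (\ref{eq.Minv}), (\ref{eq.round}), (\ref{eq.fix}) and $\nu^L\le\nu/r$,
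\[
\|\tilde Q-Q\|_\infty\le2\theta+CA^{5/2}\nu+4\sqrt A\,\nu\le\frac1{100Ad}
\]
if $c_3$ is small. The difference vanishes on $S$ together with its gradient. Taylor's formula and (\ref{eq.bern}) therefore give
\[
|\tilde Q-Q|\le\frac{\min(2\pi^2d\rho^2,1)}{100Ad}\le\frac{\min(\rho^2,1)}{5A}.
\]
By (\ref{eq.margin}), $\tilde Q$ is a dual certificate. Hence $x$ is the unique minimizer.

\emph{The number of samples.} Since $r\le f_c^d$, the failure probabilities sum to at most $\delta$ when
\[
m_0=\big\lceil CA^9d^4\log(2d)\,r\log(2f_c/\delta)\big\rceil.
\]
Because $A\le C\log(2d)$, the total $(L+1)m_0$ is at most $Cd^5r\log(2r)\log(2f_c/\delta)$. Additional samples preserve uniqueness.\hfill$\blacksquare$

\end{document}
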